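# Oracle complexity of minimization with relative accuracy for arbitrary asymmetric seminorms

Claude

*Autonomous unpublished manuscript*

## Introduction

In linear programming, structural design and approximation theory, one often wants a solution with a small relative error. Many such problems reduce to minimizing a convex positively homogeneous function $f$ over a convex set $Q$. Nesterov [3, 4] showed that if $\|x\|_2\le f(x)\le\kappa\|x\|_2$, then relative accuracy $\delta$ costs about $\kappa^2/\delta^2$ subgradient evaluations in any dimension (see also [5]). This requires $0$ to lie well inside $\partial f(0)$, which one-sided objectives often violate.

Stonyakin [1, Section 5] proposed to assume only that
$$p(x)\le f(x)\le\kappa\,p(x),\tag{1}$$
where $p$ is an asymmetric seminorm such as $\sqrt{x_1^2+x_2^2}+x_2$. He derived an estimate of order $\delta^{-2}$ for mirror descent. It presupposes a prox-structure that makes $f$ relatively Lipschitz [6] and also controls the distance to a solution. This leaves the basic question open. For which $p$ does (1) permit a dimension-free method, and what is the optimal number of oracle calls?

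Related work does not answer this question. The barrier subgradient method [7] maximizes nonnegative concave functions in relative scale. Radial methods [8, 9] dispense with Lipschitz continuity, but their estimates involve the radius of a ball around a given interior point. Width-independent packing and covering solvers [10] use an explicit nonnegative matrix, and the lower bounds of [11] concern a linear optimization oracle. The classical theory of oracle complexity [2] and its recent extensions [12, 13] state their dimension-free results for symmetric norms.

The present paper treats an arbitrary $p$. We associate with $p$ a number $r$, called its rank, and a family of ordinary normed spaces. Let $S_p(\varepsilon)$ be the largest complexity of Lipschitz convex minimization on the unit balls of these spaces. Up to constant and logarithmic factors, we prove that the complexity $N(p,\kappa,\delta)$ of the class (1) satisfies
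$$\max\{r,\;S_p(Cr\delta)\}\;\lesssim\;N(p,\kappa,\delta)+1\;\lesssim\;S_p\Big(\frac{\delta}{C\kappa r}\Big)+1.$$
Thus a large rank makes the problem hard, and with bounded rank the problem is as hard as a symmetric one.

The degree of asymmetry $\sup p(-x)/p(x)$ does not determine the answer, as the following results for high dimension show.

| $p(x)$ | $N(p,\kappa,\delta)$ |
|---|---|
| $\lVert x\rVert_2+\langle b,x\rangle$, with $\lVert b\rVert_2\le1$ | $\Theta(\kappa^2/\delta^2)$ |
| maximum of $\nu$ such functions of separate variables | $\Theta(\nu\kappa^2/\delta^2)$ |
| $\lVert x\rVert_q+\langle b,x\rangle$, with $\lVert b\rVert_{q^*}\le1$, $2\le q<\infty$ | $(\kappa/\delta)^q$ up to logarithms |
| $(\lVert x_+\rVert_2^2+a^{-2}\lVert x_-\rVert_2^2)^{1/2}$, with $a\ge1$ | $\Theta(a^2\kappa^2/\delta^2)$ |
| $\lVert x_+\rVert_2$ on $\mathbb R^n$ | at least $n/2-1$ |

The text has six sections and a conclusion. Section 1 introduces the rank and states the main theorem. Sections 2 and 3 prove its upper and lower estimates.

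Section 4 shows that dimension-free complexity is automatically polynomial in $\kappa/\delta$. Section 5 considers smooth objectives, for which the rank alone decides whether a dimension-free method exists. Section 6 gives an explicit barrier method and derives the table.

We write $g(x)$ for $\langle g,x\rangle$. The letter $C$ denotes absolute constants, and all methods are deterministic.

## 1. The concept of the rank of an asymmetric seminorm and the main complexity estimate

A *gauge* is a convex positively homogeneous function $p:\mathbb R^n\to[0,\infty)$ with $p(x)+p(-x)>0$ for $x\ne0$. Put $B=\partial p(0)$, so that $p(x)=\max_{g\in B}g(x)$. The set $B$ contains $0$, possibly on its boundary. Hence a nonnegative combination of elements of $B$ with total weight at most $\kappa$ lies in $\kappa B$.

Call $f$ *admissible* if it is convex, positively homogeneous and satisfies (1). For $g\in\partial f(x)$ we then have
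$$g\in\kappa B,\qquad g(x)=f(x),\qquad g(y)\le f(y)\quad\forall y.$$
Conversely, the supremum of $p$ and any family of functionals from $\kappa B$ is admissible. The oracle returns $f(x)$ and an arbitrary subgradient at a requested point $x\in\mathbb R^n$.

**Definition 1.1.** $N(p,\kappa,\delta)$ is the least $N$ with the following property. For every nonempty convex compact $Q$, some method knowing $p,Q,\kappa,\delta$ makes at most $N$ oracle calls and, for every admissible $f$, returns $\hat x\in Q$ with
$$f(\hat x)\le(1+\delta)f^*,\qquad f^*=\min_Q f=f(x_*).$$

For fixed $c\in B$ put
$$s_g=3c-g\quad(g\in B),\qquad K_c=\{x:\ c(x)=1,\ p(x)\le2\},$$
$$\Gamma_c=\{x:\ p(x)\le3c(x)\}=\{x:\ s_g(x)\ge0\ \ \forall g\in B\}.$$
Note that $s_g\ge1$ on $K_c$.

**Definition 1.2.** The *rank* $r=r(p)$ is the least number with the following property. For every $c\in B$, every nonempty convex compact $K\subset K_c$ contains a point $z$, called a *center*, such that
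$$s_g(y)\le r\,s_g(z)\qquad\forall y\in K,\ g\in B.\tag{2}$$

**Remark 1.1.** For $r>1$, condition (2) says that $K$, reflected in $z$ and shrunk $r-1$ times, stays in $\{p\le3\}$. It is a relative version of Minkowski's measure of asymmetry (see [14]). Taking the centroid of $K$ gives $r\le n$. If $p(-x)\le a\,p(x)$ for all $x$, then $r\le3+2a$. In particular, $r\le5$ for every norm.

**Example 1.1.** Let $p(x)=\|x_+\|$ for an absolute norm in which the coordinate vectors have length one. The coordinate functionals belong to $B$. Take $c(x)=x_1$ and
$$K=\Big\{x:\ x_1=1,\ \ x_j\le0\ (j>1),\ \ \sum_{j>1}x_j=-M\Big\}.$$
Every $z\in K$ has some $z_j\ge-M/(n-1)$ with $j>1$. Letting $M\to\infty$ in (2) gives $r\ge n-1$.

**Definition 1.3.** Let $c\in B$, $c(z)>0$ and $p(z)\le\frac32c(z)$. Define the norm
$$\|h\|_z=\max_{g\in B}\frac{|s_g(h)|}{s_g(z)}=\min\{t:\ tz\pm h\in\Gamma_c\}.$$
The quotient $X=\mathbb R^n/\mathbb Rz$ with the induced norm is a *local space* of $p$.

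Let $X$ be a finite-dimensional space with norm $|\cdot|$ and unit ball $U$. Let $S(X,\varepsilon)$ be the least number of oracle calls, made in $U$, that suffices to minimize over $U$ with absolute error $\varepsilon$ every convex $1$-Lipschitz $\varphi:X\to\mathbb R$ with $\varphi(0)=0$. Let $S_p(\varepsilon)$ be the supremum of $S(X,\varepsilon)$ over the local spaces of $p$.

**Theorem 1.1.** *Let $p$ be a gauge of rank $r$, and let $\kappa\ge4$ and $0<\delta<\frac14$. Put $\varepsilon=\delta/(300\kappa r)$ and $S=S_p(\varepsilon)+2$. Then*
$$\max\Big\{\frac r2-1,\ S_p(9000\,r\delta)\Big\}\ \le\ N(p,\kappa,\delta)\ \le\ C\,S\,\ln\kappa\,\ln\frac S\varepsilon.$$

## 2. Reduction to a symmetric problem and the upper complexity estimate

Let $x^0$ minimize $p$ on $Q$. If $p(x^0)=0$, then $x^0$ is optimal by (1). Otherwise rescale $Q$ so that $p(x^0)=1$, which gives $1\le f^*\le\kappa$. By the minimax theorem there is $c\in B$ with $c\ge1$ on $Q$. Put $T=9\kappa$.

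**Lemma 2.1.** *There is $z\in Q$, independent of $f$, such that $1\le c(z)\le p(z)\le\frac32$ and*
$$\|y\|_z\le4r\,p(y)\qquad\forall y\in Q,\tag{3}$$
$$f(e+\|e\|_z\,z)\le T\|e\|_z\qquad\forall e\in\mathbb R^n.\tag{4}$$

*Proof.* On $Q'=Q\cap\{p\le2\}$ we have $1\le c\le2$. The set $\{y/c(y):y\in Q'\}$ is a convex compact subset of $K_c$. Let $z_1/c(z_1)$ be its center, with $z_1\in Q'$, and put $z=(z_1+x^0)/2$. Then
$$0\le s_g(y)\le2r\,s_g(z_1)\le4r\,s_g(z)\qquad\forall y\in Q'.$$
For any $y\in Q$ put $t=p(y)\ge1$. The point $y'=(1-1/t)x^0+y/t$ lies in $Q'$, and $y=ty'-(t-1)x^0$. So $s_g(y)$ is a difference of two numbers from $[0,4rt\,s_g(z)]$, which proves (3).

If $\|e\|_z=1$, then $z+e\in\Gamma_c$. Since $s_0=3c$, we get
$$p(z+e)\le s_0(z+e)\le2s_0(z)\le9.$$
Together with (1), this gives (4). ∎

The function $f$ may still be arbitrarily steep in the norm $\|\cdot\|_z$. A minimization along the direction $z$ removes this defect, in the spirit of the radial reformulation [8]. Measuring distance in $\|\cdot\|_z$, put
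$$\Phi(x)=f(x)+T\operatorname{dist}(x,\,Q+\mathbb R_+z),\qquad G(x)=\inf_{s\in\mathbb R}\Phi(x+sz).$$
Then $G$ is a convex function on the local space $X=\mathbb R^n/\mathbb Rz$, and $G(x_*)\le f^*$.

**Lemma 2.2.**

*(a) $G$ is $2T$-Lipschitz on $X$.*

*(b) From any $x$ one can construct, without oracle calls, a point $y\in Q$ with $f(y)\le\Phi(x)$.*

*(c) Let $h\in X$, $|h|\le R$ and $0<\eta\le1$. With $C\ln(T(R+1)/\eta)$ calls one can find a point $x$ in the class $h$ and an affine minorant $a$ of $G$ on $X$ such that $\Phi(x)\le a(h)+\eta$.*

*Proof.* (a) Adding a positive multiple of $z$ does not increase the distance to $Q+\mathbb R_+z$. By subadditivity of $f$ and (4),
$$\Phi(x+e+\|e\|_z\,z)\le\Phi(x)+2T\|e\|_z.\tag{5}$$
This implies the assertion.

(b) Write $x+e=y_1+\mu z$, where $y_1\in Q$, $\mu\ge0$, and $\lambda=\|e\|_z$ equals the distance. The point
$$y=\frac{y_1+(\mu+\lambda)z}{1+\mu+\lambda}$$
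lies in $Q$, and $f(y)\le f(x+e+\lambda z)\le f(x)+T\lambda$.

(c) Choose a representative with $\|h\|_z\le R$, so that $|c(h)|\le R\,c(z)$. We claim that
$$\Phi(h+sz)\ge|s|-R.$$
For $s\ge R$ this follows from $f\ge c$. For $s\le-R$ it follows from $\|e\|_z\ge c(e)/c(z)$, since $c>0$ on $Q+\mathbb R_+z$.

By (5) with $x=z$, the value at $s=1+\|h\|_z$ is at most $T(1+2R)$. Hence, with $\Lambda=4T(R+1)$, the slope along $z$ is negative at $s=-\Lambda$ and positive at $s=\Lambda$. It never exceeds $f(z)\le T$.

Bisection gives points $x_\pm=h+s_\pm z$ with $0<s_+-s_-\le\eta/T$. It also gives affine minorants $a_\pm$ of $\Phi$, exact at $x_\pm$, where $a_-$ has nonpositive slope along $z$ and $a_+$ has positive slope. Let $a$ be their convex combination with zero slope along $z$. Then $a\le G$. Since $a_+(x_-)\ge\Phi(x_+)-\eta$, we have
$$a(h)=a(x_-)\ge\min\{\Phi(x_-),\Phi(x_+)\}-\eta.\qquad∎$$

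We pass these approximate answers to an exact-oracle method by lowering successive minorants. A general transfer principle of this kind is given in [15].

> **Algorithm 1.** Minimization with relative accuracy through a local space.
>
> **Require:** $p,Q,\kappa,\delta$; the numbers $\varepsilon,S$ of Theorem 1.1; $\eta=\delta/(2S)$.
>
> 1. Find $z$ as in Lemma 2.1.
> 2. For $t=1,2,4,\dots,2^{\lceil\log_2\kappa\rceil}$, run an optimal method for $S(X,\varepsilon)$, scaled to the radius $R=4rt$ and the Lipschitz constant $2T$. Let $h_0=0$, let $h_1,\dots,h_{S-2}$ be its queries, and let $h_{S-1}$ be its output.
> 3. At each $h_j$ compute $x_j,a_j$ by Lemma 2.2(c). Report the value and a subgradient of $\max_{i\le j}(a_i-i\eta)$.
>
> **Ensure:** the point given by Lemma 2.2(b) for the $x_j$ with the smallest $\Phi(x_j)$ over all runs.

*Proof of the upper estimate in Theorem 1.1.* Consider a run with $f^*\le t\le2f^*$. By (3), $\|x_*\|_z\le R$.

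The function $\tilde G=\max_{j<S}(a_j-j\eta)$ is a minorant of $G$. It is $2T$-Lipschitz, because every affine minorant of $G$ is. For $i>j$,
$$a_i(h_j)-i\eta\le G(h_j)-i\eta\le a_j(h_j)-j\eta.$$
So all reported answers are exact for the single function $\tilde G$. The guarantee of the method, applied to $\tilde G-\tilde G(0)$, gives
$$\Phi(x_{S-1})\le\tilde G(h_{S-1})+S\eta\le f^*+2TR\varepsilon+\frac\delta2\le f^*+144\kappa r\varepsilon f^*+\frac\delta2\le(1+\delta)f^*.$$
There are at most $C\ln\kappa$ runs. Each makes $S$ line searches of at most $C\ln(S/\varepsilon)$ calls. ∎

## 3. Lower complexity estimates in terms of the rank and of the local spaces

We first restate the absence of a center in a form suited to a resisting oracle [2].

**Lemma 3.1.** *Let $1\le\rho<r$. There are $c\in B$, a convex compact $K\subset K_c$, and a compact set $\mathcal P$ of functionals $\sigma=(3c-g)/A$ with $g\in B$ and $A\ge\rho$, such that*
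$$\sigma\ge0\ \text{ on }K,\qquad\max_K\sigma=1,\qquad\min_{\sigma\in\mathcal P}\sigma(x)\le\frac1\rho\quad\forall x\in K.$$
*For any $\sigma_1,\dots,\sigma_k\in\mathcal P$ there is $\bar x\in K$ with $\sigma_j(\bar x)\ge1/k$ for all $j$.*

*Proof.* Take $K$ for which no point satisfies (2) with the constant $\rho$. Put $A(g)=\max_Ks_g$ and $\mathcal P=\{s_g/A(g):A(g)\ge\rho\}$. Every $x\in K$ admits $g$ with $A(g)>\rho\,s_g(x)\ge\rho$. Finally, let $\bar x$ be the average of maximizers of $\sigma_1,\dots,\sigma_k$ on $K$. ∎

*Proof of the estimate $N\ge r/2-1$.* Suppose that $k=N+1<r/2$. Apply Lemma 3.1 with $\rho=2k$ and take $Q=K$. Let $x_1,\dots,x_{k-1}$ be the queries and $x_k\in K$ the output.

At $x_j$ choose $\sigma_j\in\mathcal P$ minimizing $\sigma(x_j)$, and put
$$f=\max\{p,\ 3c-k\sigma_1,\ \dots,\ 3c-k\sigma_k\}.$$
This function is admissible, because
$$3c-k\sigma=\Big(3-\frac{3k}A\Big)c+\frac kA\,g\in3B.$$
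By the choice of $\sigma_j$, the value and a subgradient of $f$ at $x_j$ can be read from $\max\{p,3c-k\sigma_j\}$. So the construction is consistent. But $f(x_k)\ge3-k/\rho=\frac52$, whereas $f(\bar x)\le2$. This contradicts $\delta<\frac14$. ∎

The second lower estimate meets a difficulty. Admissible functions may use a functional $g\in B$ but not necessarily $-g$. The next lemma shows that a small rank restores the missing signs.

Fix a local space $X$ with $c(z)=1$ and $p(z)\le\frac32$. Put $D=\{s_g/s_g(z):g\in B\}$. The cone generated by $3c-B$ is closed and convex, so it is the dual cone of $\Gamma_c$. Therefore
$$D=\{s:\ s\ge0\text{ on }\Gamma_c,\ s(z)=1\}.\tag{6}$$
In particular, $D$ is convex and compact, and it contains $c$.

**Lemma 3.2.** *There is $m\in D$ such that $\|e\|_z\le36r\,m(e)$ for all $e\in\Gamma_c$.*

*Proof.* Suppose not, and put $\rho=36r$. By the minimax theorem there are finitely many $e_i\in\Gamma_c$ with $\|e_i\|_z=1$, and probabilities $w_i$, such that
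$$\sum_iw_is(e_i)\le1/\rho\qquad\forall s\in D.$$
Choose $s_i\in D$ with $s_i(e_i)=1$ and put $\bar s=\sum_iw_is_i\in D$. By Markov's inequality, the set
$$I=\{i:\ c(e_i)+\bar s(e_i)\le4/\rho\}$$
has probability at least $\frac12$.

Put $\lambda=\rho/8=9r/2$. For $i\in I$ define
$$u_i=\lambda c(e_i)\le\tfrac12,\qquad y_i=\frac{z+\lambda e_i}{1+u_i}.$$
Then $c(y_i)=1$ and $p(y_i)\le(\frac32+3u_i)/(1+u_i)\le2$, so $y_i\in K_c$. Moreover,
$$\bar s(y_i)\le\tfrac32,\qquad s_i(y_i)\ge\tfrac23(1+\lambda).$$
A center $\hat y$ of $\operatorname{conv}\{y_i:i\in I\}$ therefore satisfies
$$\frac32\ge\bar s(\hat y)\ge\sum_{i\in I}w_i\frac{s_i(y_i)}r\ge\frac{1+\lambda}{3r}>\frac32,$$
a contradiction. ∎

*Proof of the estimate $N\ge S_p(9000\,r\delta)$.* Put $\theta=1/(36r)$ and $\ell=3c-m$, so that $\ell(z)=2$.

Let $\xi$ lie in the dual unit ball of $X$, viewed as a functional on $\mathbb R^n$ that vanishes at $z$. By Lemma 3.2 and (6), $m-\theta\xi\in D$. Every $s\in D$ equals $\lambda(3c-g)$ with $0<\lambda\le\frac23$, so $3c-s=(3-3\lambda)c+\lambda g\in3B$. Hence
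$$\ell+\theta\xi\in3B\qquad\text{whenever }|\xi|_*\le1.\tag{7}$$

Use the coordinates $t=\ell(x)/2$ and $u=27[x]\in X$, where $[x]$ is the class of $x$. Let $Q=\{t=1,\ |u|\le1\}$.

We check that $p\le2$ on $Q$. A point of $Q$ has the form $x=z+h+\beta z$ with $\|h\|_z\le\frac1{27}$ and $|\beta|=|\ell(h)|/2\le\frac2{27}$. Thus $\|x-z\|_z\le\frac19$, and for $g\in B$,
$$g(x)=3c(x)-s_g(x)\le3\cdot\tfrac{10}9-\tfrac32\cdot\tfrac89=2.$$

Now let $\varphi$ be convex and $1$-Lipschitz on $X$ with $\varphi(0)=0$. We extend it by a perspective construction, as in [13, Appendix A.2]:
$$\Psi(x)=\sup_{w\in U,\ \xi\in\partial\varphi(w)}\Big[\big(2+\varphi(w)-\xi(w)\big)\tau+\xi(u)\Big],\qquad\tau=\max\{t,|u|\}.$$
The coefficient of $\tau$ lies in $[0,2]$. So $\Psi$ is a supremum of functionals $\beta'\ell+81\xi'$ with $0\le\beta'\le1$ and $|\xi'|_*\le1$. By (7), the function
$$f=\max\{p,\ \ell+\theta\Psi/81\}$$
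is admissible for $\kappa=4$.

The supremum defining $\Psi$ is attained at $w=u/\tau$, or at $w=0$ if $\tau=0$. Thus one call for $\varphi$ in $U$ answers any call for $f$.

On $Q$ we have $f=2+\theta(2+\varphi(u))/81\le3$. Relative accuracy $\delta$ for $f$ therefore gives absolute accuracy $243\delta/\theta\le9000\,r\delta$ for $\varphi$. This completes the proof of Theorem 1.1. ∎

## 4. On the polynomial growth of dimension-free complexity

We now show that the complexity at one fixed accuracy controls the complexity at all accuracies. This is an algorithmic counterpart of Pisier's power-type renorming theorem [16]. Inequality (9) below parallels the submultiplicativity of dentability indices [17].

Consider the following game in a finite-dimensional normed space $X$. A player names points $x_j\in X$ and receives functionals $\xi_j$ with $|\xi_j|_*\le1$. The player wins once the set
$$P=\{u:\ \xi_j(x_j-u)\ge\varepsilon\ \text{ for all }j\}$$
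misses $U$. Let $M(X,\varepsilon)$ be the least number of moves that guarantees a win.

**Lemma 4.1.** *With $S_0=S(X,\frac14)$,*
$$S(X,2\varepsilon)\le M(X,\varepsilon),\tag{8}$$
$$M(X,\varepsilon_1\varepsilon_2)\le M(X,\varepsilon_1)\,M(X,\varepsilon_2),\tag{9}$$
$$M(X,\tfrac12)\le2(S_0+2)^2.\tag{10}$$

*Proof.* For (8), run a winning strategy. If $|x_j|\ge1+\varepsilon$, answer with a norming functional of $x_j$. Otherwise answer with a subgradient of $\varphi$ at $x_j/\max\{1,|x_j|\}$. Unless one of these queried points is $2\varepsilon$-optimal, a minimizer of $\varphi$ on $U$ remains in $P$.

For (9), run a strategy with margin $\varepsilon_1$. When it names $x$, play a rescaled strategy with margin $\varepsilon_2$ on the ball $x+\varepsilon_1U$. The resulting cuts have margin $\varepsilon_1\varepsilon_2$, and their intersection misses that ball. If the intersection is empty, we have won. Otherwise separation gives a unit functional $\xi$ with $\xi(x-u)\ge\varepsilon_1$ on the intersection. Return this $\xi$ to the first strategy.

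For (10), we first show that for a subspace $E$ of dimension at most $j$, where $j\ge1$, the player can ensure in $4j$ moves that
$$(P\cap U)\cap(E+\tfrac14U)=\varnothing.\tag{11}$$
Apply the center of gravity method to $E\cap\frac32U$, keeping the half-spaces $\xi_i(x_i-\cdot)\ge0$. If some answer vanishes on $E$, then (11) is immediate. Otherwise, by Grünbaum's inequality [18], each move multiplies the volume by at most $1-1/e$. If (11) failed, the remaining body would contain a ball of $E$ of radius $\frac14$. This is impossible after $4j$ moves, because $(1-1/e)^4<\frac16$.

Now simulate an optimal minimization method with accuracy $\frac14$. Let $q_1,\dots,q_{S_0}$ be its queries and $q_{S_0+1}$ its output. At $q_j$ enforce (11) for $E=\operatorname{span}\{q_1,\dots,q_j\}$. If we have not yet won, separation gives a unit functional $\zeta_j$ that vanishes on $E$ and is less than $-\frac14$ on $P\cap U$.

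Answer according to $\max_{i\le j}\zeta_i$. Since $\zeta_i(q_j)=0$ for $i\ge j$, these answers are exact for $\varphi=\max_{i\le S_0+1}\zeta_i$. At the output, $\varphi\ge0$. On the final set $P\cap U$ we have $\varphi<-\frac14$, so this set must be empty. The number of moves is at most $\sum_{j\le S_0+1}4j\le2(S_0+2)^2$. ∎

**Theorem 4.1.** *For any family of gauges, in arbitrary dimensions, the following are equivalent.*

1. *$\sup_pN(p,4,\delta)<\infty$ for every $\delta>0$.*
2. *$\sup_pr(p)<\infty$ and $\sup_pS_p(\frac14)<\infty$.*
3. *There are $A,q$ such that $N(p,\kappa,\delta)\le A(\kappa/\delta)^q$ for all $p$ in the family, all $\kappa\ge4$ and all $\delta<\frac14$.*

*Quantitatively, every gauge satisfies*
$$N(p,\kappa,\delta)\le(r\kappa/\delta)^{C\ln(S_p(1/4)+2)}\qquad(\kappa\ge4,\ \delta<\tfrac14).\tag{12}$$

*Proof.* Lemma 4.1 gives $S(X,\varepsilon)\le[2(S_0+2)^2]^{\lceil\log_2(2/\varepsilon)\rceil}$. With the upper estimate of Theorem 1.1, this proves (12), and hence $2\Rightarrow3$. The implication $3\Rightarrow1$ is clear.

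Assume 1. The lower estimate of Theorem 1.1 with $\delta=\frac15$ bounds all ranks by some $\bar r$. The same estimate with $\delta=1/(36000\,\bar r)$ then bounds $S_p(\frac14)$. ∎

## 5. Complexity estimates for smooth objective functionals

For a norm $p$, smoothness of $f$ yields dimension-free complexity through the conditional gradient method, whatever the norm. For a gauge, this remains true exactly when the rank is bounded.

For $p(x)>0$ put
$$d_x(h)=\max_{g\in B}\frac{|g(h)|}{2p(x)-g(x)}.$$
Thus $d_x(h)\le1$ means that $p(x\pm h)\le2p(x)$. If $p$ is a norm, $d_x(h)$ lies between $p(h)/(2p(x))$ and $p(h)/p(x)$.

**Definition 5.1.** An admissible $f$ is *$L$-smooth on $Q$* if the subgradients $\nabla f(x)$ returned by the oracle satisfy
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L\,p(x)\,d_x(y-x)^2\tag{13}$$
for all $x,y\in Q$ with $d_x(y-x)\le\frac14$. Let $N_L(p,\kappa,\delta)$ be the complexity of this class for methods whose queries lie in $Q$.

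**Theorem 5.1.** *For every gauge of rank $r$ and all $\kappa\ge4$, $L\ge16$ and $\delta\le\frac1{10}$,*
$$\tfrac12r^{1/3}-1\ \le\ N_L(p,\kappa,\delta)\ \le\ C\,r^2L\kappa^7\delta^{-3}\ln(\kappa/\delta).$$

*Proof. Upper estimate.* Use the normalization and the point $z$ of Section 2. Put
$$\alpha=\frac\delta{4\kappa},\qquad Q_\alpha=(1-\alpha)\big(Q\cap\{p\le\kappa\}\big)+\alpha z\subset Q.$$
Then $\min_{Q_\alpha}f\le f^*+\delta/2$.

For $x\in Q_\alpha$ and $g\in B$ we have $-\alpha g(z)\le\kappa-g(x)$ and $p(x)\ge1$. Since $g=s_0-s_g$,
$$|g(e)|\le(9-g(z))\|e\|_z\le\frac{10\kappa}\alpha\big(2p(x)-g(x)\big)\|e\|_z.$$
By (3), it follows that $d_x(y-x)\le H:=80r\kappa^2/\alpha$ for all $x,y\in Q_\alpha$.

Start at $z$ and repeat $x\leftarrow x+\gamma(y-x)$, where $y$ minimizes $\langle\nabla f(x),\cdot\rangle$ on $Q_\alpha$ and $\gamma=\delta/(4L\kappa H^2)$. By (13), the error $\Delta=f(x)-\min_{Q_\alpha}f$ obeys
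$$\Delta^+\le(1-\gamma)\Delta+\gamma\delta/4.$$
Initially $\Delta\le\frac32\kappa$. Hence $\Delta\le\delta/2$ after $\lceil\gamma^{-1}\ln(6\kappa/\delta)\rceil$ steps.

*Lower estimate.* Suppose that $k=N_L+1$ satisfies $8k^3<r$. Apply Lemma 3.1 with $8k^3<\rho<r$ and take $Q=K$. Count the output as the $k$-th query. At the query $x_j$ choose $\sigma_j\in\mathcal P$ with $\sigma_j(x_j)\le1/\rho$.

For $\pi$ in the standard simplex of $\mathbb R^{k+1}$ put
$$J(x,\pi)=4k^2\sum_{j\le k}\pi_j^2\sigma_j(x)+c(x)\Big(\sum_{j\le k}\frac jk\pi_j+2\pi_{k+1}\Big),$$
and define
$$\psi(x)=\min_\pi J(x,\pi),\qquad f=\max\{p,\ 4c-\psi\}.$$

Each functional $4c-J(\cdot,\pi)$ has the form
$$\Big(4-b-3\sum_j\theta_j\Big)c+\sum_j\theta_jg_j,\qquad g_j\in B,\quad 0\le b\le2,\quad\theta_j\ge0,\quad\sum_j\theta_j\le\frac{4k^2}\rho\le\frac12.$$
It lies in $4B$, so $f$ is admissible. On $K$ we have $0\le\psi\le2$ and $f=4-\psi$. The oracle returns $4c-J(\cdot,\pi^*)$, where $\pi^*$ is a minimizer.

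These answers do not depend on later choices. At $x_j$,
$$\frac{\partial J}{\partial\pi_j}\le\frac{8k^2}\rho+\frac jk<\frac{j+1}k\le\frac{\partial J}{\partial\pi_i}\qquad(i>j).$$
Hence $\pi_i^*=0$ for all $i>j$.

Next we verify (13). Let $x,y\in K$ and $\mu=2d_x(y-x)\le\frac12$. Since $c(y-x)=0$ and $2p(x)-g(x)\le2s_g(x)$, we have $|\sigma_j(y-x)|\le\mu\sigma_j(x)$.

Let $\pi^*$ minimize $J(x,\cdot)$. Write $\|\pi\|^2=4k^2\sum_{j\le k}\pi_j^2\sigma_j(x)$ and $v=\pi-\pi^*$. Optimality gives $J(x,\pi)\ge J(x,\pi^*)+\|v\|^2$, and $\|\pi^*\|^2\le\psi(x)\le2$. Therefore
$$J(y,\pi)-J(y,\pi^*)\ge(1-\mu)\|v\|^2-2\mu\|\pi^*\|\,\|v\|\ge-4\mu^2.$$
This is (13) with $L=16$.

Finally, at the output, $\psi(x_k)\le4k^2/\rho+1\le\frac32$. At the point $\bar x$ of Lemma 3.1, with $s=\sum_{j\le k}\pi_j$,
$$J(\bar x,\pi)\ge4s^2+2(1-s)\ge\tfrac74.$$
Thus $f(x_k)/f^*\ge\frac{10}9>1+\delta$, a contradiction. ∎

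**Remark 5.1.** By Example 1.1, smooth objectives comparable to $\|x_+\|$ require $\Omega(n^{1/3})$ feasible queries even for constant $\kappa,L,\delta$. So in this model smoothness alone cannot give polylogarithmic iteration counts of the kind known for explicit packing problems [10]. The balance that produces the exponent $\frac13$ resembles the one in reweighted least squares [19].

## 6. An optimal barrier method and sharp estimates for particular asymmetric seminorms

Suppose that $\{p\le1\}$ has a $\nu$-self-concordant barrier $F$. Then there is an explicit method whose estimate has no logarithmic factors.

We use three standard facts [20, Chapter 5]. Let $F$ be a $\nu$-self-concordant barrier of a closed convex set $\Omega$ without lines. For an interior point $w$ write $\|h\|_{F,w}^2=\langle\nabla^2F(w)h,h\rangle$.

1. If $\|h\|_{F,w}\le1$, then $w+h\in\Omega$.
2. $F(w+h)\ge F(w)+\langle\nabla F(w),h\rangle+s-\ln(1+s)$, where $s=\|h\|_{F,w}$.
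3. $F((w+y)/2)\le F(w)+\nu\ln2$ for all $y\in\Omega$.

The scheme below is a restricted-memory level method [21] with two changes. The barrier is evaluated halfway to the center, and each cut is shifted according to its value at the center.

> **Algorithm 2.** Barrier level method on $K=Q\cap\{p\le t\}$.
>
> **Require:** $t\ge\min_Qp>0$ and $0<\gamma\le\kappa t$.
>
> 1. Put $\alpha=\gamma/(4\kappa t)$, $F_t(x)=F(x/(2t))$ and $x_1=z=\arg\min_KF_t$.
> 2. For $j=1,2,\dots$, obtain $g_j\in\partial f(x_j)$. Put $b_j=\min_{i\le j}f(x_i)$, $w_j=(x_j+z)/2$ and
> $$K_j=\{u\in K:\ \langle\nabla F_t(w_j),u-x_j\rangle\ge0,\ \ g_j(u)\le b_j-\gamma+\alpha g_j(z)\}.$$
> 3. If $K_j$ is empty, stop. Otherwise put $x_{j+1}=\arg\min_{u\in K_j}F_t((u+z)/2)$.
>
> **Ensure:** the best queried point.

**Lemma 6.1.** *Algorithm 2 stops after at most $35\nu(\kappa t/\gamma)^2$ calls. Its output has value at most $\min_Kf+\gamma$.*

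*Proof.* Let $y$ minimize $f$ on $K$ and put $u=(1-\alpha)y+\alpha z$. Then $g_j(u)\le f(y)+\alpha g_j(z)$. As long as $b_j\ge f(y)+\gamma$, induction shows that $u\in K_j$, since the first constraint is the optimality condition for $x_j$. This proves the accuracy claim.

On $\{p\le2t\}$ we have $g_j\le2\kappa t$, and $g_j(x_j)=f(x_j)\ge0$. By fact 1, the dual local norm of $g_j$ at $w_j$ is at most
$$2\kappa t-g_j(w_j)\le\tfrac12\big(4\kappa t-g_j(z)\big).$$
The cut gives
$$g_j(w_j-w_{j+1})\ge\tfrac\alpha2\big(4\kappa t-g_j(z)\big).$$
Hence $\|w_{j+1}-w_j\|_{F_t,w_j}\ge\alpha$.

By fact 2 and the first constraint, $F_t(w_{j+1})-F_t(w_j)\ge\alpha^2/3$. By fact 3, the total increase is at most $\nu\ln2$. So there are at most $1+3\nu\alpha^{-2}\ln2\le35\nu(\kappa t/\gamma)^2$ calls. ∎

**Theorem 6.1.** *If $\{p\le1\}$ has a $\nu$-self-concordant barrier, then for all $\kappa\ge1$ and $0<\delta\le1$,*
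$$N(p,\kappa,\delta)\le C\nu\kappa^2/\delta^2.$$
*This estimate is attained with all queries in $Q$.*

*Proof.* Start with $t=p(x^0)>0$ and $\bar f=f(x^0)$. In each phase run Algorithm 2 with $\gamma=\delta\bar f/8$, and let $b$ be the best value found so far. If $b\le\bar f/2$, replace $\bar f$ by $b$. Otherwise double $t$ if $t<\bar f$, and stop if $t\ge\bar f$.

Whenever $t\ge f^*$, the set $K$ contains $x_*$, so $b\le f^*+\delta\bar f/8$. At termination this gives $b\le f^*+\delta b/4$, and hence $b\le(1+\delta)f^*$.

If $t$ is doubled while $t\ge f^*$, then $\bar f/2<f^*+\bar f/8$, so $t<\bar f<3f^*$. Consequently $t\le6f^*\le6\bar f$ throughout. The ratio $t/\bar f$ at least doubles from one phase to the next. So the costs $35\nu(8\kappa/\delta)^2(t/\bar f)^2$ sum to at most $C\nu\kappa^2/\delta^2$. ∎

For the matching lower bounds we use one more resisting oracle.

**Lemma 6.2.** *Let $\delta\le\frac12$ and $p\le2$ on $Q$. Let $a_j^\pm\in\kappa B$ for $j\le k$, with $a_j^++a_j^-=8$ on $Q$. Suppose that for every choice of signs there is a point of $Q$ at which all $k$ chosen functionals are at most $4(1-\delta)$. Then $N(p,\kappa,\delta)\ge k$.*

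*Proof.* Suppose that a method makes $k-1$ queries, and count its output as the $k$-th. At each query select the largest functional $a_j^\pm$ among the unused indices $j$. Let $f$ be the maximum of $p$ and the selected functionals. Later selections do not invalidate earlier answers. At the output $f\ge4$, whereas $f^*\le4(1-\delta)$. ∎

In the examples below, $\kappa\ge12$ and $\delta<\frac14$.

**Example 6.1.** Let
$$p(x)=\max_{i\le\nu}\big(\|x_i\|_q+b_i(x_i)\big),\qquad x_i\in\mathbb R^d,\quad\|b_i\|_{q^*}\le1,\quad 2\le q<\infty.$$
Put $m=\lfloor(\kappa/(8\delta))^q\rfloor$ and assume $d\ge2m+2$.

In each block choose disjointly supported unit vectors $e_0,\dots,e_m\in\ker b_i$, with norming functionals $e_j^*$. Let $Q$ be the product over the blocks of the sets
$$\Big\{e_0+\sum_{j\ge1}t_je_j:\ |t_j|\le m^{-1/q}\Big\}.$$
The functionals $\frac\kappa2(b_i\pm e_j^*)+4(b_i+e_0^*)$ satisfy Lemma 6.2. Therefore
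$$N(p,\kappa,\delta)\ge\nu\lfloor(\kappa/(8\delta))^q\rfloor.\tag{14}$$

For $q=2$, each function $(1-b_i(x_i))^2-\|x_i\|_2^2$ is a concave quadratic. The sum of their negative logarithms is thus a $\nu$-self-concordant barrier of $\{p\le1\}$. Hence $N=\Theta(\nu\kappa^2/\delta^2)$, and Theorem 6.1 is optimal in all three parameters. The case $\nu=1$, $\|b_1\|_2=1$ is the high-dimensional form of the example in [1].

**Example 6.2.** Let $p(x)=\|x\|_q+b(x)$ with $\|b\|_{q^*}\le1$ and $2\le q<\infty$. We apply Theorem 1.1. Put $\phi=\|\cdot\|_q^q$. By the corresponding scalar inequality, $\phi(a+h)-\phi(a)-\langle\nabla\phi(a),h\rangle$ is comparable to
$$W_a(h)=\sum_i\big(|a_i|^{q-2}h_i^2+|h_i|^q\big),$$
with constants depending only on $q$. For $c\in B$ put $w=s_b$. Then $\Gamma_c=\{x:\|x\|_q\le w(x)\}$.

*The rank.* Let $K\subset K_c$ be convex and compact, and let $y_0$ maximize $w$ on $K$. On $K'=(K+y_0)/2$ the functional $w$ varies by a factor of at most $2$. Let $\hat K=\{y/w(y):y\in K'\}$, and let $a=z/w(z)$, with $z\in K'$, minimize $\phi$ on $\hat K$.

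For $y\in\hat K$, optimality gives
$$\langle\nabla\phi(a),y-a\rangle\ge0,\qquad W_a(y-a)\le C_q(1-\phi(a)).$$
Hence $\phi(a-\lambda(y-a))\le1$ for some $\lambda=\lambda(q)>0$. This means that $s_g(y)\le(1+1/\lambda)s_g(a)$ for all $g\in B$. Returning to $K'$ and then to $K$ costs a factor of $2$ each time. So $r\le4(1+1/\lambda)$.

*The local spaces.* Normalize $w(z)=1$ and put $\tau=1-\phi(z)$. The local space is $2$-isomorphic to $\ker w$ with the unit ball $\{h:\phi(z\pm h)\le1\}$. Up to constants depending on $q$, its norm is $\max\{\tau^{-1/q}\|h\|_q,\ E(h)^{1/2}\}$, where
$$E(h)=\frac1\tau\sum_i|z_i|^{q-2}h_i^2+\frac{\langle\nabla\phi(z),h\rangle^2}{\tau^2}.$$
The function $\|h\|_q^q/\tau+E(h)$ is bounded by $C_q$ on $U$. Its Bregman divergence between points of $U$ at distance at least $\varepsilon$ is at least $\varepsilon^q/C_q$.

Naming its minimizer on $P\cap U$ therefore wins the game of Section 4 in $C_q\varepsilon^{-q}$ moves. By (8) and Theorem 1.1,
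$$N(p,\kappa,\delta)\le C_q(\kappa/\delta)^q\ln^2(\kappa/\delta),$$
uniformly in $n$ and $b$. This matches (14) up to the logarithms.

**Example 6.3.** Let $p(x)=(\|x_+\|_2^2+a^{-2}\|x_-\|_2^2)^{1/2}$ with $1\le a\le\infty$. Use coordinates $x_0,\dots,x_{2k}$ and set the others to zero. Define $Q$ by
$$x_0=1,\qquad x_{2j-1}+x_{2j}=-16\delta/\kappa,\qquad x_{2j-1},x_{2j}\le0\qquad(j\le k).$$
If $k\le(a\kappa/(16\delta))^2$, then $p\le\sqrt2$ on $Q$. The functionals
$$a_j^+(x)=\tfrac\kappa2x_{2j-1}+4(1+\delta)x_0,\qquad a_j^-(x)=\tfrac\kappa2x_{2j}+4(1+\delta)x_0$$
satisfy Lemma 6.2. Hence
$$N(p,\kappa,\delta)\ge\Big\lfloor\min\Big\{\frac{n-1}2,\ \Big(\frac{a\kappa}{16\delta}\Big)^2\Big\}\Big\rfloor.$$

For finite $a$, Theorem 6.1 applied to the gauge $\|x\|_2/a$ with distortion $a\kappa$ gives the matching bound $Ca^2\kappa^2/\delta^2$. The gauge $\|x\|_2+b(x)$ with $\|b\|_2=(a-1)/(a+1)$ has the same degree of asymmetry $a$, yet its complexity is smaller by a factor of order $a^2$.

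For $a=\infty$ the complexity is at least linear in $n$. So the prox-structure presupposed in [1] cannot exist with dimension-free constants for every gauge and every $Q$.

## Conclusion

The position of $0$ in $\partial f(0)$ does not by itself decide whether relative accuracy is cheap. The deciding quantities are the rank of the comparison gauge and the complexity of its local normed spaces.

For bounded rank and fixed $\kappa$, Theorem 1.1 identifies the complexity with that of a symmetric problem, up to logarithms and a constant factor in the accuracy. For unbounded rank no dimension-free method exists, and smoothness does not change this for methods with feasible queries. For gauges with a self-concordant barrier, Algorithm 2 attains the optimal order $\nu\kappa^2/\delta^2$.

Some questions remain open. The accuracies on the two sides of Theorem 1.1 differ by a factor of order $\kappa r^2$. The exponent of $r$ in the smooth case is located only between $\frac13$ and $2$. Our lower bounds concern deterministic methods. Finally, for a general gauge we count only oracle calls, and we do not claim that the center and the local method can be computed efficiently.
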